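\documentclass[final,3p,onecolumn,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mean}[1]{\left\langle #1\right\rangle}
\newcommand{\st}{\mathrm{s}}
\newcommand{\hcs}{\mathrm{HCS}}
\newcommand{\ini}{\mathrm{i}}
\newcommand{\fin}{\mathrm{f}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}

\begin{document}
\begin{frontmatter}

\title{Arbitrarily many Mpemba crossings in a uniformly heated granular gas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the kinetic Mpemba effect, the temperature curves of two samples cross while they relax under the same driving. For a granular gas with a white-noise thermostat, the states that can be prepared have recently been determined in the first Sonine approximation: the excess kurtosis stays between zero and its homogeneous-cooling value. That description allows at most one crossing, and none at the restitution coefficient $\alpha_c=1/\sqrt2$. Here we prove that the spatially homogeneous Boltzmann--Fokker--Planck equation for inelastic hard spheres allows arbitrarily many. The result holds in every dimension $d\ge2$, for every $0\le\alpha<1$, for any non-degenerate range of thermostat intensities, and from any initial velocity density with a finite exponential moment. The thermostat alone prepares two samples whose temperatures cross in each of any finite number of prescribed time intervals, and the hotter sample may be the one with the smaller kurtosis. More generally, the reachable set has non-empty interior in any finite number of Sonine coefficients and of temperatures at generic later times. We also prove that both signs of the kurtosis are reachable slightly below $\alpha_c$, for sufficiently loose control bounds. Multiple crossings are necessarily weak: for bounded driving, $N$ crossings in a fixed compact window of positive times force the temperature difference there to be exponentially small in $N$. No explicit lower bound on this difference is obtained.
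\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A hot sample may overtake a colder one when both are left to relax in the same environment. This is the Mpemba effect~\cite{mpemba}, which is now known in many classical and quantum systems~\cite{teza}. It can be defined through a distance between probability distributions~\cite{luraz} or, as we do here, through the crossing of two kinetic temperatures. The kinetic version was predicted for granular gases by Lasanta \emph{et al.}~\cite{lasanta}. Their mechanism is that the cooling rate grows with the excess kurtosis $a_2$ of the velocity distribution, so that a larger kurtosis can compensate for a higher initial temperature.

R\'ios-Monje \emph{et al.}~\cite{source} asked which initial states can be produced when the only control is the intensity $\chi(t)$ of a stochastic thermostat. They worked in the first Sonine approximation, which retains the temperature $T$ and the kurtosis $a_2$. For unrestricted intensities, they found that the reachable kurtosis fills the interval between $0$ and the value $a_2^{\hcs}$ of the homogeneous cooling state (HCS). The revised version of their paper also prescribes the final temperature, and finds the same interval. At $\alpha_c=1/\sqrt2$ the interval shrinks to a point, and the gas has no memory of its preparation. The Kovacs hump vanishes at the same value in this approximation~\cite{kovacs}.

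Repeated crossings have been reported in systems with more structure. They occur in sheared inertial suspensions~\cite{takada} and in quantum systems, including some that relax with oscillations~\cite{chatterjee,chalas}. The closest result for granular gases is that of Kikuchi, Kobayashi and Takada~\cite{kikuchi}. Using Grad's moment method, they found two crossings in a sheared gas with a velocity-dependent restitution coefficient. They attribute the second crossing to the additional velocity scale, and remark that constant restitution typically gives only one. The rigorous theory of the heated gas has mainly addressed existence, tails and stability under constant driving~\cite{gpv,bgp,mm}.

The aim of this work is to find out whether the constraints of the first Sonine approximation are constraints on the kinetic equation itself. Our main result, Theorem~\ref{thm:main}, is that the thermostat controls independently, within some open range, any finite number of Sonine coefficients and of temperatures at generic later times. Hence it can prepare arbitrarily many crossings, with constant restitution $0\le\alpha<1$ and without shear. This includes $\alpha=\alpha_c$, and the range of admissible intensities can be arbitrarily narrow. For bounded driving, Theorem~\ref{thm:small} shows that the amplitude in a fixed window decays at least exponentially with the number of crossings. Theorem~\ref{thm:sign} shows that, slightly below $\alpha_c$ and for loose control bounds, the Gaussian value $a_2=0$ is not a boundary of the reachable set.

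The proof combines two facts about hard spheres. A brief interval of free cooling, applied to a Maxwellian, excites every Sonine mode with at most one exception. Moreover, fast particles collide more often than slow ones, so the later temperature is sensitive to infinitely many independent features of the distribution. An analyticity argument then removes the need for strong driving. Rank conditions for analytic control systems go back to Sussmann and Jurdjevic~\cite{sj}, and analyticity was combined with controllability in finite-dimensional projections by Agrachev \emph{et al.}~\cite{akss} for the Navier--Stokes equations. The linear cascade of a fast particle appears in the work of Ben-Naim and Machta~\cite{bm}.

Section~\ref{sec:model} introduces the model and its first Sonine approximation. Section~\ref{sec:prep} constructs the preparations and bounds the size of the effect. Section~\ref{sec:sign} deals with the sign of the kurtosis, and Section~\ref{sec:disc} discusses the scope of the results. The technical proofs are in the appendices.

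\section{The Model}\label{sec:model}

\subsection{Kinetic equation and preparation protocols}

We consider a homogeneous gas of smooth hard spheres of unit mass. Throughout the paper, the dimension is $d\ge2$ and the restitution coefficient satisfies $0\le\alpha<1$. A collision with relative velocity $u=v-w$ and unit normal $\sigma$ gives
\begin{equation}
v'=v-\frac{1+\alpha}{2}(u\cdot\sigma)\sigma,\qquad
w'=w+\frac{1+\alpha}{2}(u\cdot\sigma)\sigma,
\end{equation}
so that
\begin{equation}\label{eq:loss}
|v'|^2+|w'|^2=|v|^2+|w|^2-\tfrac12(1-\alpha^2)(u\cdot\sigma)^2 .
\end{equation}
In a suitable unit of time, the Boltzmann--Fokker--Planck equation~\cite{vne} is
\begin{equation}\label{eq:BFP}
\partial_tf=Q(f,f)+\tfrac12\chi(t)\,\Delta_vf .
\end{equation}
Writing $\mean{\psi,f}=\int\psi f\,dv$, the symmetric bilinear operator $Q$ is defined by
\begin{align}
\mean{\psi,Q(f,g)}&=\frac12\iint f(v)g(w)\,\calA\psi(v,w)\,dv\,dw,\\
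\calA\psi(v,w)&=\int|u\cdot\sigma|\,[\psi(v')+\psi(w')-\psi(v)-\psi(w)]\,d\sigma,
\end{align}
where $d\sigma$ is the uniform probability measure on the unit sphere.

Let $X_b$ be the space of complex functions with finite norm $\|f\|_b=\int e^{b|v|}|f|\,dv$, so that $X_0=L^1$. A \emph{state} is a probability density that belongs to $X_b$ for some $b>0$, written in the frame where its mean vanishes. Maxwellians are states. So are the steady distributions constructed in Refs.~\cite{gpv,bgp} for $d=3$ and $0<\alpha<1$, which have a finite moment $\mean{e^{c|v|^{3/2}},f}$ for some $c>0$~\cite[Theorem 1.1]{mm}.

Fix a state $f_\ini$, bounds $0\le\chi_{\min}<\chi_{\max}\le\infty$, and a final intensity $\chi_\fin\ge0$. A \emph{preparation} starts from $f_\ini$ at a negative time and applies a piecewise constant, finite intensity $\chi(t)\in[\chi_{\min},\chi_{\max}]$ until $t=0$. For $t>0$, every sample evolves with $\chi=\chi_\fin$.

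We use the moments $m_l=\mean{|v|^{2l},f}$ and the temperature $T=m_1/d$. Let $\bar f$ be the spherical average of the Fourier transform $\hat f(k)$, regarded as a power series in $z=|k|^2/2$. The usual Sonine coefficients $a_l$ and the cumulants $c_l$ are given by
\begin{equation}\label{eq:cum}
\bar f=e^{-Tz}\Big[1+\sum_{l\ge2}a_l\frac{(Tz)^l}{l!}\Big]
=\exp\sum_{l\ge1}c_l\frac{z^l}{l!}.
\end{equation}
In particular,
\begin{equation}\label{eq:c2}
c_1=-T,\qquad c_2=a_2T^2=\frac{m_2}{d(d+2)}-\frac{m_1^2}{d^2}.
\end{equation}
For $T>0$, the variables $(c_1,\dots,c_K)$ and $(T,a_2,\dots,a_K)$ are related by a triangular diffeomorphism. Each $c_l$ is a non-zero multiple of $m_l$ plus a combination of products of lower moments of total degree $2l$ in the velocities. This polynomial defines $c_l$ on all of $X_b$.

We write $M_s(v)=(2\pi s)^{-d/2}e^{-|v|^2/2s}$ for $\operatorname{Re}s>0$, with $M_0=\delta$ and $M=M_1$. A step of duration $\tau$ and intensity $\chi$ is labelled by $\tau$ and by the injected temperature $s=\chi\tau$. It is useful to let both be complex, with $s$ in the closed sector $\calS=\{re^{i\phi}:0\le r\le1,\ |\phi|\le\pi/4\}$. The following two lemmas are proved in \ref{app:solutions}.

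\begin{lemma}\label{lem:step}
Let $0\le b'<b$ and $R>0$. There are $\eta>0$, independent of $\alpha$, and a bounded continuous map $(\tau,s,f)\mapsto\Phi(\tau,s)f\in X_{b'}$, defined for $|\tau|<\eta$, $s\in\calS$ and $\|f\|_b<R$, with these properties.
\begin{itemize}
\item[(a)] It is holomorphic in $(\tau,f)$, and in $(\tau,s,f)$ for $s$ in the interior of $\calS$. It is real for real arguments and conserves $\int f$.
\item[(b)] $\Phi(0,s)f=M_s*f$, and $F=\Phi(\tau,0)f$ solves $\partial_\tau F=Q(F,F)$.
\item[(c)] If $f$ is a state and $\tau,\chi\ge0$, then $\Phi(\tau,\chi\tau)f$ is the state reached from $f$ after a time $\tau$ at intensity $\chi$.
\end{itemize}
\end{lemma}

By Cauchy's formula, directional derivatives with respect to $(\tau,f)$ are also continuous in all the variables, up to and including $s=0$.

\begin{lemma}\label{lem:global}
Given a state $f_\ini$ and $\bar\chi<\infty$, there is $b>0$ such that the following holds for all piecewise constant drivings with values in $[0,\bar\chi]$.
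\begin{itemize}
\item[(a)] The solution exists for all later times, is a state, and satisfies $\|f(t)\|_b\le4$. It is unique among solutions with a locally bounded exponential moment.
\item[(b)] At each time, $f(t)\in X_{b/2}$ depends continuously on the primitive of $\chi$, in the uniform norm.
\item[(c)] Let $\chi=\chi_\fin$ for $t>0$. If the preparation depends on finitely many parameters, and $f(0)\in L^1$ is a $C^\infty$ function of them, then so is $T(t)$. Its first derivatives with respect to the parameters are real analytic in $t>0$.
\item[(d)] Let $\chi=\chi_\fin$ for $t>0$. Every compact interval $I\subset(0,\infty)$ has a bounded convex complex neighbourhood on which $T(t)$ is holomorphic and bounded. The neighbourhood and the bound do not depend on the preparation.
\end{itemize}
\end{lemma}

\subsection{First Sonine approximation}

After rescaling $t$ and $\chi$ by constants, the equations used in Ref.~\cite{source} read
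\begin{subequations}\label{eq:sonine}
\begin{align}
\dot T&=\chi\left(1+\tfrac3{16}a_2^\st\right)-T^{3/2}\left(1+\tfrac3{16}a_2\right),\\
\dot a_2&=-2\chi a_2/T+2(B-1)T^{1/2}\left(a_2^\hcs-a_2\right).
\end{align}
\end{subequations}
Their coefficients can be written as
\begin{equation}\label{eq:coef}
a_2^\hcs=\frac{16(1-\alpha)(1-2\alpha^2)}{D},\qquad
B-1=\frac{D}{16(1-\alpha)(3+2d+2\alpha^2)},\qquad
a_2^\st=\frac{B-1}{B}a_2^\hcs,
\end{equation}
with $D=(1-\alpha)(49-2\alpha^2)+8(d-1)(3+\alpha)$. The closed interval $J$ between $0$ and $a_2^\hcs$ is invariant and contains the steady value $a_2^\st$. The next statement, proved in \ref{app:sonine}, makes the usual single-crossing picture precise and serves as our benchmark.

\begin{proposition}\label{prop:sonine}
Let $A$ and $B$ label two different solutions of Eqs.~\eqref{eq:sonine} for $t\ge0$, with the same driving $\chi(t)\ge0$ and with initial kurtoses in $J$. Their temperatures coincide at most once. If $T_A(0)>T_B(0)$, a coincidence requires $a_{2,A}(0)-a_{2,B}(0)>\ln[T_A(0)/T_B(0)]$. In particular, there is none at $\alpha=\alpha_c$.
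\end{proposition}

\section{Preparation of multiple Mpemba crossings}\label{sec:prep}

From now on we work with Eq.~\eqref{eq:BFP}, without any closure. A preparation with $n$ steps is described by $\bm p=(\tau_1,s_1,\dots,\tau_n,s_n)$.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $0\le\alpha<1$, $0\le\chi_{\min}<\chi_{\max}\le\infty$ and $\chi_\fin\ge0$, and let $f_\ini$ be a state. Let $K\ge2$, $N\ge1$ and $\varepsilon>0$. There is a preparation $\bm p_*$ with $n=4K+2N+1$ steps, total duration less than $\varepsilon$ and intensities strictly between the bounds, such that the smooth map
\begin{equation}\label{eq:map}
\bm p\longmapsto\big(T(0),a_2(0),\dots,a_K(0),T(t_1),\dots,T(t_N)\big)
\end{equation}
has rank $K+N$ at $\bm p_*$, for all $(t_1,\dots,t_N)$ in an open subset of $(0,\infty)^N$ of full measure. For those times, the reachable values of \eqref{eq:map} contain a neighbourhood in $\mathbb R^{K+N}$ of the value at $\bm p_*$.
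\end{theorem}

This rank requires $2n\ge K+N$, so the number of steps is optimal up to a constant factor.

\begin{corollary}\label{cor:cross}
Under the same assumptions, let $I_1,\dots,I_N\subset(0,\infty)$ be disjoint non-empty open intervals. There are two preparations $A$ and $B$, shorter than $\varepsilon$, such that $T_A-T_B$ changes sign in every $I_j$. Either of the following conditions can be imposed in addition.
\begin{itemize}
\item[(a)] $T_A(0)>T_B(0)$, and the differences $a_{l,A}(0)-a_{l,B}(0)$, $2\le l\le K$, have any prescribed strict signs. If $\chi_{\max}<\infty$, both preparations can be bang-bang, i.e.\ use only $\chi_{\min}$ and $\chi_{\max}$.
\item[(b)] The two samples have exactly the same $T,a_2,\dots,a_K$ at $t=0$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $2N$ times, two in each interval, and let $B$ be $\bm p_*$. Every sufficiently small increment of \eqref{eq:map} is realised by some preparation $A$. Choose an increment with opposite signs at the two times in each $I_j$, and with its first $K$ entries as in (a) or (b). If $\chi_{\max}<\infty$, the primitive of an admissible driving is a uniform limit of primitives of bang-bang drivings. The inequalities in (a) are strict, so they survive this approximation by Lemma~\ref{lem:global}(b).
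\end{proof}

Sections~\ref{sec:source}--\ref{sec:bounds} prove Theorem~\ref{thm:main}.

\subsection{Modes excited by a brief cooling window}\label{sec:source}

The map $\Theta\mapsto M_\Theta\in X_b$ is holomorphic for $\operatorname{Re}\Theta>0$. Its Taylor coefficients at $\Theta=1$ are the Sonine modes $E_l$:
\begin{equation}\label{eq:gen}
M_\Theta=\sum_{l\ge0}(1-\Theta)^lE_l\quad(|1-\Theta|<1),\qquad
\hat E_l=e^{-z}\frac{z^l}{l!}.
\end{equation}
Hence $\|E_l\|_b=O(r^{-l})$ for every $r<1$. By Eq.~\eqref{eq:cum}, the differentials of the cumulants satisfy $Dc_l(M)[E_j]=\delta_{lj}$ for $l,j\ge1$.

Suppose that a Maxwellian of temperature $\theta\in(0,1]$ cools freely for a short time, and then receives an instantaneous kick $s=1-\theta$. To first order in the cooling time, the result differs from $M$ in the direction
\begin{equation}\label{eq:g}
g_\theta\equiv M_{1-\theta}*Q(M_\theta,M_\theta)=\sum_{l\ge1}q_l\,\theta^{l+1/2}E_l .
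\end{equation}
In \ref{app:gauss} we show that this series converges absolutely in every $X_b$, and that
\begin{equation}\label{eq:q}
q_l=\frac{2}{\sqrt\pi}\,\frac{l\,(1/2)_{l-1}}{2^l\,(d/2)_l}\,(1-\alpha^2)\,P_{l-1}.
\end{equation}
Here $(x)_l$ is the rising factorial, and
\begin{equation}\label{eq:rec}
P_0=1,\qquad\left(l-\tfrac12\right)P_l=l(1-\alpha^2)P_{l-1}-\tfrac12 .
\end{equation}
For example, $P_1=1-2\alpha^2$ is the factor that makes $a_2^\hcs$ vanish at $\alpha_c$ in Eq.~\eqref{eq:coef}. If some $P_l$ is non-positive, the recurrence makes all the following ones negative. Therefore
\begin{equation}\label{eq:one}
q_1>0,\quad\text{and } q_l=0 \text{ for at most one } l .
\end{equation}

\subsection{Response to fast particles}

We say that a functional $\calF$ has degree $p>0$ if it is a finite sum of integrals
\[
\int W(v_1,\dots,v_r)\,f(v_1)\cdots f(v_r)\,dv_1\cdots dv_r,
\]
with $W$ continuous and positively homogeneous of degree $p$. Its \emph{leading part} $\beta(v)$ is the sum of $W(0,\dots,v,\dots,0)$ over all kernels and all positions of $v$. Equivalently, $D\calF(\delta)[g]=\mean{\beta,g}$. Scaling and dominated convergence give
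\begin{equation}\label{eq:lead}
\Theta^{-p/2}D\calF(M)[M_\Theta]=D\calF(M_{1/\Theta})[M]\longrightarrow\mean{\beta,M}
\qquad(\Theta\to\infty).
\end{equation}

The rate of change of $\calF$ under free cooling is $\dot\calF(f)=D\calF(f)[Q(f,f)]$. Its kernels are obtained by applying $\calA/2$ to one variable of $W$, so it has degree $p+1$. Since $Q(\delta,\delta)=0$, we have $D\dot\calF(\delta)[g]=\mean{\beta,2Q(\delta,g)}$. Thus the leading part of $\dot\calF$ is $\calA\beta(v,0)$. For $\beta=|v|^p$ with $p\ge2$,
\begin{equation}
\calA\beta(v,0)=-\lambda_p|v|^{p+1},\qquad\lambda_p>0 .
\end{equation}
The form follows from homogeneity and isotropy. The sign follows from Eq.~\eqref{eq:loss}, which gives $|v'|^p+|w'|^p<|v|^p$ when $w=0$ and $v\cdot\sigma\ne0$.

Let $T^{(k)}$ be the $k$-th time derivative of $T$ under free cooling, and let $\Gamma_l=\dot c_l$. The leading parts of $T$ and $c_l$ are non-zero multiples of $|v|^2$ and $|v|^{2l}$. Hence those of $T^{(k)}$ and $\Gamma_l$ are non-zero multiples of $|v|^{k+2}$ and $|v|^{2l+1}$. By Eq.~\eqref{eq:lead},
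\begin{equation}\label{eq:growth}
DT^{(k)}(M)[M_\Theta]\sim C_k\Theta^{1+k/2},\qquad
D\Gamma_l(M)[M_\Theta]\sim C'_l\Theta^{l+1/2}\qquad(\Theta\to\infty),
\end{equation}
where all the constants $C_k$ and $C_l'$ are non-zero.

\subsection{Ideal protocols}\label{sec:ideal}

Let $L=2K+N$, so that $n=2L+1$. We apply Lemma~\ref{lem:step} $n+1$ times with decreasing positive weights. The first application is on the ball of radius $2$ in $X_1$, and each later one is on a ball containing the closure of the previous range. We obtain $\eta\in(0,1)$ such that the $n$ steps can be composed on the box
\begin{equation}\label{eq:box}
\mathcal B=\{\bm p\in\mathbb R^{2n}:\ |\tau_j|<\eta,\ 0\le s_j<1\}.
\end{equation}
They can be followed by a relaxation of duration $t<\eta$ with intensity at most $1$. Negative durations are only a device for the proof.

Choose levels $0<\theta_1<\dots<\theta_L<1$. An \emph{ideal protocol} alternates kicks ($\tau=0$) of sizes
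\[
\theta_1,\quad\theta_2-\theta_1,\quad\dots,\quad\theta_L-\theta_{L-1},\quad1-\theta_L
\]
with cooling windows ($s=0$) of durations $x_j=\tau_{2j}$, $1\le j\le L$. In this subsection, we take the distribution after the first kick to be exactly $M_{\theta_1}$, and we set $\chi_\fin=0$. At $\bm x=0$ the prepared distribution is $M$, and its derivative with respect to $x_j$ is $g_{\theta_j}$.

\begin{lemma}\label{lem:temps}
There are levels $\theta_j$ and times $t'_1,\dots,t'_L\in(0,\eta)$ for which the matrix $\partial T(t'_i)/\partial x_j$ is invertible at $\bm x=0$.
\end{lemma}

\begin{proof}
Define the linear response
\[
(\calR g)(t)=\frac{d}{d\epsilon}\,T\big[\Phi(t,0)(M+\epsilon g)\big]\Big|_{\epsilon=0}.
\]
It is a bounded operator from $X_1$ to the bounded holomorphic functions on $|t|<\eta$. The $k$-th derivative of $\calR g$ at $t=0$ is $DT^{(k)}(M)[g]$.

Suppose that the functions $\calR g_\theta$, $0<\theta<1$, span a finite-dimensional space. By Eq.~\eqref{eq:g}, this space contains every $q_l\calR E_l$. By Eq.~\eqref{eq:one}, adding at most two functions gives a finite-dimensional space $V$ that contains $\calR E_l$ for all $l\ge0$. Equation~\eqref{eq:gen} and analytic continuation then give $\calR M_\Theta\in V$ for all $\Theta>0$. Consequently, the functions $\Theta\mapsto DT^{(k)}(M)[M_\Theta]$, $k\ge0$, span a finite-dimensional space. This contradicts their distinct growth rates in Eq.~\eqref{eq:growth}.

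There are thus $L$ levels for which the real analytic functions $\calR g_{\theta_j}$ are linearly independent on $(0,\eta)$. Their values at $L$ suitable times form an invertible matrix.
\end{proof}

\begin{lemma}\label{lem:cums}
There are levels $\theta_j$ and a point $\bm x\in(-\eta,\eta)^L$ at which the gradients of the prepared cumulants $c_1,\dots,c_K$ with respect to $\bm x$ are linearly independent.
\end{lemma}

\begin{proof}
At $\bm x=0$ we have $\partial c_l/\partial x_j=q_l\theta_j^{l+1/2}$. By the Vandermonde determinant, the gradients with $l\le K$ and $q_l\ne0$ are independent for any choice of levels. By Eq.~\eqref{eq:one}, the only remaining case is that $q_{l_0}=0$ for a single $l_0\in\{2,\dots,K\}$. This happens, for instance, at $\alpha_c$.

In that case $\nabla c_{l_0}(0)=0$, and we examine the Hessian $H$ of $c_{l_0}$ at $\bm x=0$. Kicks do not change $c_{l_0}$. If only the windows $i<j$ are used, the derivative with respect to $x_j$ at $x_j=0$ is therefore $\Gamma_{l_0}$, evaluated just before window $j$. Differentiating with respect to $x_i$ and rescaling velocities by $\theta_j^{1/2}$ gives
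\begin{equation}\label{eq:hess}
H_{ij}=D\Gamma_{l_0}(M_{\theta_j})\big[M_{\theta_j-\theta_i}*Q(M_{\theta_i},M_{\theta_i})\big]
=\theta_j^{\,l_0+1}\sum_{l\ge1}\gamma_lq_l\left(\frac{\theta_i}{\theta_j}\right)^{l+1/2},
\end{equation}
where $\gamma_l=D\Gamma_{l_0}(M)[E_l]$.

The $\gamma_l$ are the coefficients of $D\Gamma_{l_0}(M)[M_\Theta]$ in powers of $1-\Theta$. By Eq.~\eqref{eq:growth}, this analytic function grows with a half-integer exponent, so it is not a polynomial. Hence infinitely many of the products $\gamma_lq_l$ are non-zero.

It follows that the right-hand side of Eq.~\eqref{eq:hess} is a kernel of infinite rank on $0<\theta_i<1/2<\theta_j<1$. Indeed, suppose that these functions of $\theta_j$ spanned a finite-dimensional space as $\theta_i$ varies. That space would contain every coefficient $\gamma_lq_l\theta_j^{\,l_0-l+1/2}$ of the expansion in $\theta_i$, which is impossible. We can thus choose $K$ levels below $1/2$ and $K$ above it for which the corresponding block of $H$ is invertible. Whatever the remaining levels are, $\operatorname{rank}H\ge K$.

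Choose $\bm y$ such that $H\bm y$ is outside the span of the other $K-1$ gradients at $\bm x=0$. Since $\nabla c_{l_0}(\epsilon\bm y)=\epsilon H\bm y+O(\epsilon^2)$, the $K$ gradients are independent at $\bm x=\epsilon\bm y$ for small $\epsilon\ne0$.
\end{proof}

\subsection{Arbitrary control bounds}\label{sec:bounds}

We now return to the given $f_\ini$, $\chi_\fin$ and control bounds. Equation~\eqref{eq:BFP} is invariant under the change of units
\begin{equation}\label{eq:scale}
f^\Lambda(v,t)=\Lambda^df(\Lambda v,t/\Lambda),\qquad
\chi^\Lambda(t)=\Lambda^{-3}\chi(t/\Lambda).
\end{equation}
It suffices to prove Theorem~\ref{thm:main} in these units for one value of $\Lambda$. As $\Lambda\to\infty$, we have $\chi_\fin^\Lambda\to0$, and dominated convergence gives
\begin{equation}\label{eq:limit}
\|f_\ini^\Lambda\|_1\to1,\qquad
\|M_\theta*f_\ini^\Lambda-M_\theta\|_1
\le\int f_\ini(w)\,\|M_\theta(\cdot-w/\Lambda)-M_\theta\|_1\,dw\to0
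\end{equation}
for every $\theta>0$.

For the initial state $f_\ini^\Lambda$ and final intensity $\chi_\fin^\Lambda$, consider two functions on $\mathcal B$. The first is $G_1(\bm p)=\det[\partial T(t'_i)/\partial\tau_{2j}]$, with the times of Lemma~\ref{lem:temps}. The second, $G_2(\bm p)$, is a $K\times K$ minor of $[\partial c_l(0)/\partial\tau_{2j}]$, with columns chosen so that it is non-zero in the setting of Lemma~\ref{lem:cums}. By Eq.~\eqref{eq:limit} and the continuity of the derivatives, each $G_i$ is non-zero at the corresponding ideal protocol once $\Lambda$ is large. We fix such a $\Lambda$ and work in these units, rescaling the bounds and $\varepsilon$ accordingly.

Both functions are continuous on $\mathcal B$ and real analytic in its connected interior, and neither vanishes identically. Hence $G_1G_2\ne0$ on a dense subset of $\mathcal B$. The conditions
\begin{equation}
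0<\tau_j<\min\{\eta,\varepsilon/n\},\qquad
\chi_{\min}\tau_j<s_j<\min\{1,\chi_{\max}\tau_j\}
\end{equation}
define a non-empty open subset of $\mathcal B$ that consists of admissible preparations. We choose $\bm p_*$ in it with $G_1G_2\ne0$.

It remains to pass from the times $t'_i$ to generic times. For $\bm\xi\in\mathbb R^{2n}$, let $h_{\bm\xi}(t)$ be the derivative of $T(t)$ at $\bm p_*$ in the direction $\bm\xi$. By Lemma~\ref{lem:global}(c), it exists and is real analytic for all $t>0$. Since $G_1\ne0$, these functions form a space of dimension at least $L\ge K+N$. Since $G_2\ne0$, the differential of $(T(0),a_2(0),\dots,a_K(0))$ is surjective, and its kernel has codimension $K$. The kernel therefore contains vectors $\bm\xi_1,\dots,\bm\xi_N$ whose responses $h_{\bm\xi_i}$ are linearly independent.

Then $\det[h_{\bm\xi_i}(t_j)]$ is a real analytic function on $(0,\infty)^N$ that does not vanish identically. It is non-zero on an open set of full measure, and on that set the map \eqref{eq:map} has rank $K+N$ at $\bm p_*$. The submersion theorem completes the proof of Theorem~\ref{thm:main}.\qed

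\subsection{Size of the effect}

The number of crossings is unrestricted, but their amplitude is not.

\begin{theorem}\label{thm:small}
Fix $d$, $\alpha$, $f_\ini$, $\chi_\fin$, a finite $\chi_{\max}$ and a compact interval $I\subset(0,\infty)$. There are $C,c>0$ with the following property. If two preparations, of any duration, give $T_A=T_B$ at $N$ distinct times in $I$, then
\begin{equation}
\max_{t\in I}|T_A(t)-T_B(t)|\le Ce^{-cN}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:global}(d), $T_A-T_B$ is holomorphic and bounded by a fixed $C$ on a fixed convex neighbourhood of $I$. Map this neighbourhood conformally onto the unit disc. The image of $I$ lies in $|\zeta|\le r$ for some $r<1$. Dividing by the Blaschke factors $(\zeta-\zeta_j)/(1-\bar\zeta_j\zeta)$ of the $N$ zeros preserves the bound $C$, by the maximum principle. On $|\zeta|\le r$, each factor has modulus at most $2r/(1+r^2)<1$.
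\end{proof}

\section{Sign of the excess kurtosis}\label{sec:sign}

Theorem~\ref{thm:main} shows that the reachable interval of $a_2$ does not collapse at $\alpha_c$. Near that value, a heating pulse followed by cooling already violates the constraint on its sign.

\begin{theorem}\label{thm:sign}
For each $d\ge2$ there is $\alpha_1<\alpha_c$ such that the following holds for $\alpha_1<\alpha<\alpha_c$. A gas that cools freely from a Maxwellian has first a positive and later a negative excess kurtosis. From any state $f_\ini$, both signs are reachable with two-step preparations, provided that $\chi_{\min}$ is small enough and $\chi_{\max}$ is large enough.
\end{theorem}

For these values of $\alpha$, the reachable kurtosis is thus not confined between $0$ and the HCS value, whatever the exact HCS value is.

\begin{proof}
Let $\gamma_l=D\Gamma_2(M)[E_l]$. Along free cooling from $M$, Eq.~\eqref{eq:g} with $\theta=1$ gives
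\begin{equation}\label{eq:c2dd}
c_2(0)=0,\qquad\dot c_2(0)=q_2,\qquad\ddot c_2(0)=\sum_{l\ge1}\gamma_lq_l .
\end{equation}
From Eq.~\eqref{eq:c2} and the integrals \eqref{eq:W2} and \eqref{eq:W4} of \ref{app:gauss}, up to an affine function of $\Theta$,
\begin{equation}\label{eq:gamma}
\sqrt{\frac\pi2}\,\sum_{l\ge0}\gamma_l(1-\Theta)^l=
\frac{2(1-\alpha^2)}{d}(1+\Theta)^{3/2}
-\frac{\kappa_1(1+\Theta)^{5/2}+\kappa_2(1-\Theta)^2(1+\Theta)^{1/2}}{d(d+2)},
\end{equation}
where $\kappa_1,\kappa_2>0$. Expand in powers of $1-\Theta$, using $1+\Theta=2-(1-\Theta)$. From third order on, the coefficients of $(1+\Theta)^{3/2}$ are positive, while those of $(1+\Theta)^{5/2}$ and $(1-\Theta)^2(1+\Theta)^{1/2}$ are negative. Hence $\gamma_l>0$ for all $l\ge3$.

Now let $\alpha=\alpha_c$. Equations~\eqref{eq:q} and \eqref{eq:rec} give $q_2=0$ and $q_l<0$ for all $l\ge3$. Also $\gamma_1=0$, because $\Gamma_2(M_\Theta)=q_2\Theta^{5/2}$ vanishes identically. Thus $\ddot c_2(0)<0$, and $c_2(t_1)<0$ for some small $t_1>0$.

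The Taylor coefficients of $m_1(t)$ and $m_2(t)$ are Gaussian integrals of kernels that depend continuously on $\alpha$. The bounds in \ref{app:solutions} on these series are uniform in $\alpha$. Therefore $c_2(t_1)$ remains negative for $\alpha$ close to $\alpha_c$. For $\alpha<\alpha_c$ we have $q_2>0$, so $c_2(t)>0$ for sufficiently small $t>0$.

Finally, for fixed small $t$, Eq.~\eqref{eq:limit} and Lemma~\ref{lem:step} give $\Phi(t,s)\Phi(\tau,1)f_\ini^\Lambda\to\Phi(t,0)M$ as $\tau,s\to0^+$ and $\Lambda\to\infty$. The change of units leaves $a_2$ invariant. Both signs are therefore attained with two steps of finite positive intensity.
\end{proof}

The coupling of $a_2$ to $a_3$ is familiar from truncated Sonine expansions~\cite{bp,sm}. No truncation is needed here because, at $\alpha_c$, all the non-zero terms in Eq.~\eqref{eq:c2dd} have the same sign.

\section{Discussion}\label{sec:disc}

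In the first Sonine approximation, a preparable Mpemba effect consists of a single crossing, requires the hotter sample to have the larger kurtosis, and disappears at $\alpha_c$. None of these restrictions holds for the Boltzmann--Fokker--Planck equation. Retaining finitely many further Sonine coefficients does not give an exact description either. By Corollary~\ref{cor:cross}(b), two prepared samples can agree on all the retained variables and still have different temperatures later.

This memory comes from the growth of the collision rate with the relative velocity, which raises the degree of a functional at each time derivative. For inelastic Maxwell models, whose collision rate does not depend on the relative velocity, the temperature of a one-component gas obeys a closed equation and there are no crossings.

The results are compatible with the good agreement between the first Sonine approximation and the simulations of Ref.~\cite{source}. By Theorem~\ref{thm:small}, a temperature difference that exceeds a resolution $\epsilon$ somewhere in a fixed window has only $O(\ln(1/\epsilon))$ zeros there, for bounded driving. Our construction gives no explicit lower bound on the amplitude, so it does not show that several crossings can be resolved in a simulation. It also assumes spatial homogeneity and molecular chaos, which are built into Eq.~\eqref{eq:BFP}.

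Two questions remain. The first is whether the exponential decay in Theorem~\ref{thm:small} is attained. The second concerns the HCS end of the kurtosis interval, which Theorem~\ref{thm:sign} does not address. If the exact HCS kurtosis vanishes at some $\alpha<1$, as simulations indicate~\cite{sm}, then Theorem~\ref{thm:main} shows that the reachable $|a_2|$ exceeds it there. We have not proved that such a zero exists.

\appendix

\section{Solutions of the kinetic equation}\label{app:solutions}

We use a Wild-type series~\cite{wild} in a scale of Banach spaces, as in the abstract Cauchy--Kovalevskaya theorem~\cite{nishida}. The global bound uses partial sums of moments, following Ref.~\cite{acgm}.

\subsection*{Proof of Lemma~\ref{lem:step}}

For fixed $w$ and $\sigma$, the map $v\mapsto v'$ has Jacobian $(1-\alpha)/2\ne0$, and the same holds for $w\mapsto w'$. Thus $Q(f,g)$ has a density. Since $|v'|,|w'|\le|v|+|w|$, a test function with $|\psi|\le e^{b'|v|}$ satisfies $|\calA\psi|\le4(|v|+|w|)e^{b'(|v|+|w|)}$. With $xe^{-(b-b')x}\le1/[e(b-b')]$, this gives
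\begin{equation}\label{eq:Qbound}
\|Q(f,g)\|_{b'}\le\frac{\|f\|_b\|g\|_b}{b-b'} .
\end{equation}
For $s=re^{i\phi}$ we have $|M_s|=(\cos\phi)^{-d/2}M_{r/\cos\phi}$. Hence convolution with $M_s$ has norm at most some $H_0$ on every $X_{b'}$ with $b'\le b$, uniformly for $s\in\calS$. It is strongly continuous on $\calS$ and holomorphic in its interior.

Let $S$ be continuous on $[0,1]$, with $S(0)=0$ and $S(t)-S(t')\in\calS$ for $t\ge t'$. Consider
\begin{equation}\label{eq:mild}
F(t)=M_{S(t)}*f+\tau\int_0^tM_{S(t)-S(t')}*Q(F(t'),F(t'))\,dt' .
\end{equation}
This is Eq.~\eqref{eq:BFP} over a time $\tau$ when $S(t)=\int_0^{\tau t}\chi$. We set $F=\sum_{k\ge0}\tau^kF_k$, with
\begin{equation}
F_0(t)=M_{S(t)}*f,\qquad
F_k(t)=\sum_{i+j=k-1}\int_0^tM_{S(t)-S(t')}*Q(F_i(t'),F_j(t'))\,dt' .
\end{equation}
We claim that, for all $b'<b$,
\begin{equation}\label{eq:catalan}
\|F_k(t)\|_{b'}\le A_k\left(\frac{t}{b-b'}\right)^k,\qquad
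A_0=H_0R,\qquad A_k=eH_0\sum_{i+j=k-1}A_iA_j .
\end{equation}
For the induction step, apply Eq.~\eqref{eq:Qbound} between $b'$ and $b'+(b-b')/k$. Since $(1-1/k)^{1-k}\le e$, we get
\[
\|Q(F_i(t'),F_j(t'))\|_{b'}\le eA_iA_j\,k\,t'^{\,k-1}(b-b')^{-k}.
\]
For $k=1$ this uses $\|F_0\|_b\le A_0$. Integration proves Eq.~\eqref{eq:catalan}. The recursion is that of the Catalan numbers, so $A_k\le H_0R\,(4eH_0^2R)^k$.

The series therefore converges uniformly for $|\tau|<\eta=(b-b')/(16eH_0^2R)$, even in $X_{(b+b')/2}$, and it solves Eq.~\eqref{eq:mild} in $X_{b'}$. Each term is continuous in $(S,f)$ and polynomial in $f$. For $S(t)=st$, it is also holomorphic for $s$ in the interior of $\calS$. Setting $\Phi(\tau,s)f=F(1)$ gives (a) and (b). Mass and momentum are conserved because $\calA1=\calA v=0$.

For uniqueness, take two solutions bounded in some $X_b$. The same induction bounds their difference in $X_{b'}$ by $C[C't/(b-b')]^k$ for every $k$. The difference thus vanishes on a short interval and, by iteration, everywhere.

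For positivity, let $f$ be a state, $\tau\ge0$, and $S$ real. Replace $|u\cdot\sigma|$ by $\min\{|u\cdot\sigma|,j\}$. The resulting operator $Q_j$ is bounded and conserves mass, and $Q_j(F,F)+jF\int F\ge0$ for $F\ge0$. Picard iteration with the integrating factor $e^{j\tau t}$ shows that the corresponding solution is non-negative. Its series obeys Eq.~\eqref{eq:catalan} and converges term by term as $j\to\infty$. Hence $F\ge0$, which proves (c).\qed

\subsection*{Proof of Lemma~\ref{lem:global}}

(a) Let $\kappa=\frac12(1-\alpha^2)\int|\sigma_1|^3d\sigma\in(0,1)$. We have
\[
|v'|^{2k}+|w'|^{2k}\le(|v|^2+|w|^2)^{k-1}(|v'|^2+|w'|^2).
\]
Equation~\eqref{eq:loss} then gives, for integers $k\ge1$,
\begin{equation}
\calA|v|^{2k}\le|u|\sum_{0<j<k}\binom kj|v|^{2j}|w|^{2k-2j}-\kappa|u|^3|v|^{2k-2}.
\end{equation}
Let $\varphi=\sum_{k=1}^{k_0}(b|v|)^{2k}/(2k)!$. Since $\binom kj\le\binom{2k}{2j}$,
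\begin{equation}
\calA\varphi\le(|v|+|w|)\varphi(v)\varphi(w)-\kappa|u|^3\varphi(v)/|v|^2 .
\end{equation}
The mean velocity vanishes, so Jensen's inequality gives $\int|v-w|^3f(w)\,dw\ge|v|^3$. Moreover, $\Delta\varphi\le db^2(1+\varphi)$. Along a local solution, $Y=\mean{\varphi,f}$ thus satisfies
\begin{equation}\label{eq:Y}
\dot Y\le\left(Y-\frac\kappa2\right)\mean{|v|\varphi,f}+\frac{\bar\chi db^2}{2}(1+Y).
\end{equation}
Define $r>0$ by $\cosh r-1=\kappa/8$. When $Y=\kappa/4$, the region $|v|\le r/b$ contributes at most half of $Y$. Then $\mean{|v|\varphi,f}\ge\kappa r/(8b)$, and
\[
\dot Y\le-\frac{\kappa^2r}{32b}+\bar\chi db^2 .
\]
Choose $b$ so small that this is negative and that $\mean{\cosh(b|v|)-1,f_\ini}<\kappa/4$. Then $Y$ never reaches $\kappa/4$. Letting $k_0\to\infty$ gives $\|f(t)\|_b\le2(1+\kappa/4)\le4$. The local construction can now be repeated with a fixed time step.

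(b) and (c) Apply the local construction from the ball of radius $5$ in $X_{b/2}$ to $X_{b/4}$, with a time step $\tau_0<\eta$ such that $\bar\chi\tau_0<1$. Over one step, continuous or smooth dependence in $X_{b/2}$ gives the same dependence in $L^1$. To iterate, we recover the lost weight from the bound in (a).

For continuity, it suffices to use $\|g\|_{b/2}^2\le\|g\|_0\|g\|_b$. For smoothness, restrict the family to the shell $j\le|v|<j+1$ and the parameters to a compact ball. The restriction has $L^1$ norm $O(e^{-bj})$, and its parameter derivatives up to any fixed order $k'$ are bounded in $L^1$ uniformly in $j$. By the Landau--Kolmogorov interpolation inequality, its derivatives of order $k<k'$ are $O(e^{-bj(1-k/k')})$. For $k'>2k$, these bounds are summable against $e^{bj/2}$. The family is therefore $C^\infty$ in $X_{b/2}$.

For $t_0\ge0$ and $0\le\tau<\tau_0$ we have
\begin{equation}\label{eq:restart}
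T(t_0+\tau)=T\big[\Phi(\tau,\chi_\fin\tau)f(t_0)\big].
\end{equation}
The right-hand side is holomorphic in $(\tau,f(t_0))$ and uniformly bounded for $0<|\tau|<\tau_0$, $|\arg\tau|<\pi/4$. The chain rule gives the analyticity in (c).

(d) For $t\in I$, take $t_0=\max\{0,t-\tau_0/2\}$ in Eq.~\eqref{eq:restart}. This extends $T$, with a uniform bound, to the disc of radius $\frac12\min\{\min I,\tau_0/2\}$ centred at $t$. The extensions agree on overlaps, and the union of these discs is convex.\qed

\section{Crossings in the first Sonine approximation}\label{app:sonine}

Here we prove Proposition~\ref{prop:sonine}. Since $D\ge(1-\alpha)(23+24d)$, Eq.~\eqref{eq:coef} gives
\begin{equation}\label{eq:Bbound}
|a_2^\st|\le|a_2^\hcs|\le\frac{16}{71}<\frac14,\qquad
B-1\ge\frac{23+24d}{80+32d}\ge\frac{71}{144}.
\end{equation}
Use the coordinates $x=\ln T$ and $y=\ln T-a_2$, in which the invariant strip $a_2\in J$ is convex. The off-diagonal entries of the Jacobian of Eqs.~\eqref{eq:sonine} are
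\begin{align}
\frac{\partial\dot x}{\partial y}&=\frac3{16}T^{1/2},\\
\frac{\partial\dot y}{\partial x}&=\frac\chi T\left(1-\frac3{16}a_2^\st-2a_2\right)
+T^{1/2}\left[(B-1)\left(2-a_2^\hcs+a_2\right)-\frac{11}{16}-\frac3{32}a_2\right].
\end{align}
In the strip, $|a_2|$ and $|a_2^\hcs-a_2|$ are less than $1/4$. The first parenthesis is then positive, and the square bracket is at least $\frac{71}{144}\cdot\frac74-\frac{11}{16}-\frac3{128}>0$. Both entries are positive.

Average the Jacobian over the segment that joins the two solutions. Their difference $(X,Y)=(x_A-x_B,y_A-y_B)$ then solves a linear system with positive off-diagonal coefficients. If a non-zero solution of such a system lies in the closed quadrant $X,Y\ge0$ or $X,Y\le0$, it lies in the corresponding open quadrant at all later times. Any zero of $X$ belongs to one of these closed quadrants, so it is the last zero. If $X(0)>0$, a zero can occur only if $Y(0)<0$, which is the stated inequality. At $\alpha_c$ we have $J=\{0\}$, and that inequality cannot hold.\qed

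\section{Gaussian collision integrals}\label{app:gauss}

The lowest-order coefficients below are classical~\cite{vne,bp,sm}, and generating functions for Sonine collision integrals were used in Ref.~\cite{nosk}. We need the coefficients to all orders.

Let $v$ and $w$ be independent with density $M$. For fixed $\sigma$, the variable $U=u\cdot\sigma$ is Gaussian with variance $2$. The vector $V=v-U\sigma/2$ is independent of $U$ and has covariance $\mathrm{Id}-\sigma\sigma^{\mathsf T}/2$. Moreover, $v'=V-\alpha U\sigma/2$. With $y=(k\cdot\sigma)^2/4$, and using the symmetry between the two particles,
\begin{equation}
\widehat{Q(M,M)}(k)=e^{-z}\int d\sigma\,e^y\,
\mathbb E\Big[|U|\big(\cos(\alpha U\sqrt y)-\cos(U\sqrt y)\big)\Big].
\end{equation}
Since $\mathbb E|U|^{2j+1}=(2/\sqrt\pi)\,4^jj!$ and $(2j)!=4^jj!\,(1/2)_j$,
\begin{equation}
e^y\,\mathbb E\big[|U|\cos(\alpha U\sqrt y)\big]=\frac2{\sqrt\pi}\sum_{l\ge0}P_l\frac{y^l}{l!},
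\qquad
P_l=\sum_{j=0}^l\frac{l!}{(l-j)!}\,\frac{(-\alpha^2)^j}{(1/2)_j}.
\end{equation}
For $j\ge1$, the coefficient of $(-\alpha^2)^j$ in $l(1-\alpha^2)P_{l-1}$ equals that in $P_l$ multiplied by $(l-j)+(j-\frac12)=l-\frac12$. Comparing the constant terms as well gives Eq.~\eqref{eq:rec}. At $\alpha=1$ the recurrence gives $P_l=-1/(2l-1)$, so that
\begin{equation}
P_l-P_l\big|_{\alpha=1}=\frac{l(1-\alpha^2)}{l-\frac12}\,P_{l-1}.
\end{equation}
Together with $\int y^ld\sigma=(z/2)^l(1/2)_l/(d/2)_l$, this proves Eqs.~\eqref{eq:g} and \eqref{eq:q} for $\theta=1$. The general case follows from
\[
\widehat{Q(M_\theta,M_\theta)}(k)=\theta^{1/2}\,\widehat{Q(M,M)}(\theta^{1/2}k).
\]
By induction, $|P_l|\le2l+1$. Hence $q_l=O(l^22^{-l})$, and the series \eqref{eq:g} converges absolutely in every $X_b$.

Next, let $v$ and $w$ have densities $M_\Theta$ and $M$. Put $\Sigma=1+\Theta$ and $\rho=(\Theta-1)/\Sigma$. Now $U$ has variance $\Sigma$, and
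\[
\mathbb E|U|^3=2\Sigma\nu,\qquad\mathbb E|U|^5=8\Sigma^2\nu,\qquad\nu=\sqrt{2\Sigma/\pi}.
\]
The normal components of the two velocities are $Z+(\rho\pm1)U/2$ before the collision and $Z+(\rho\mp\alpha)U/2$ after it. Here $Z$ is a centred Gaussian of variance $\Sigma(1-\rho^2)/4$, independent of $U$. The tangential components do not change, are independent of $(U,Z)$, and have mean squares $(d-1)\Theta$ and $d-1$.

With the weight $|U|$, the mean changes in the squares of the two normal components are
\begin{equation}
\tfrac12\nu\Sigma\left[\mp2\rho(1+\alpha)-(1-\alpha^2)\right],
\end{equation}
and the mean change in the sum of their fourth powers is
\begin{equation}
-\nu\Sigma^2(1-\alpha^2)\left(\tfrac52+\alpha^2+\tfrac92\rho^2\right).
\end{equation}
Adding the mixed normal--tangential terms of $|v|^4$ and $|w|^4$, we obtain
\begin{align}
2\mean{|v|^2,Q(M,M_\Theta)}&=-\sqrt{2/\pi}\,(1-\alpha^2)(1+\Theta)^{3/2},\label{eq:W2}\\
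2\mean{|v|^4,Q(M,M_\Theta)}&=-\sqrt{2/\pi}\left[\kappa_1(1+\Theta)^{5/2}+\kappa_2(1-\Theta)^2(1+\Theta)^{1/2}\right],\label{eq:W4}
\end{align}
where
\begin{equation}
\kappa_1=(1-\alpha^2)\left(d+\tfrac32+\alpha^2\right),\qquad
\kappa_2=\tfrac92(1-\alpha^2)+2(d-1)(1+\alpha).
\end{equation}
Finally, Eq.~\eqref{eq:c2} gives
\begin{equation}
D\Gamma_2(M)[M_\Theta]=\frac{2\mean{|v|^4,Q(M,M_\Theta)}}{d(d+2)}
-\frac4d\mean{|v|^2,Q(M,M_\Theta)}-\frac{2\Theta}{d}\mean{|v|^2,Q(M,M)},
\end{equation}
which yields Eq.~\eqref{eq:gamma}.

\end{document}
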